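# Finiteness of the Stationary Set and Strong Convergence of Gradient Training with Smoothing $L_{1/2}$ Regularization and Momentum for Pi-sigma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***The strong convergence theorem for Pi-sigma networks trained with a smoothing $L_{1/2}$ penalty and momentum assumes that the error function has finitely many stationary points. We prove this assumption for logistic and hyperbolic tangent networks whenever the inputs avoid one algebraic hypersurface. The targets, the size of the network, the number of samples and both penalty parameters are arbitrary. Consequently the weights converge for all small learning rates that tend to zero and have a divergent sum, in every order of the samples and with every momentum coefficient in $[0,1)$. For an arbitrary $C^2$ activation and almost all targets we also prove that every stationary point is nondegenerate, and we find the exact order of convergence for slowly decaying learning rates.***

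**Keywords:** Pi-sigma network, smoothing $L_{1/2}$ regularization, momentum, stationary points, Ax–Schanuel theorem, convergence

## 1. Introduction

A Pi-sigma network [1] multiplies several affine functions of its input and passes the product through an activation function. Sparse weights can be encouraged by the $L_{1/2}$ penalty [2]. Since this penalty is singular at zero, Wu et al. [3] replaced it by a smoothed version. Smoothed penalties for higher-order networks are studied in [4-6].

Our starting point is the theorem of Mohamed, Mohammed, Elzain, Makin and Noh [6]. They use an adaptive momentum term and the learning rates $\eta_m=\eta_0/(1+m\beta\eta_0)$, with $\eta_0$ small and $\beta$ large. Their theorem states that the gradient tends to zero, and that the weights converge *provided that the stationary set is finite*. No criterion for this proviso is given.

The best general results known to us avoid the proviso by using the Kurdyka–Łojasiewicz inequality. Li, Milzarek and Qiu [7] prove convergence of the iterates of reshuffled gradient methods, and Qiu, Ma and Milzarek [8] include momentum; see also [9]. For $\eta_m\asymp m^{-\gamma}$ these results cover $1/2<\gamma\le1$. For small steps, Josz and Lai [10] show that the iterates eventually remain near the stationary set. This does not give a single limit, and mini-batch iterates can fail to converge on definable objectives when $\sum\eta_m^2=\infty$ [11].

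Finiteness of critical sets has been studied for other networks. Fefferman and Markel [12] and Sontag [13] treat unpenalized sigmoidal networks on generic training problems. Mehta et al. [14] and Bottman, Cooper and Lerario [15] obtain isolated critical points by giving each weight its own generic penalty coefficient. These results do not apply to a prescribed penalty with prescribed targets, such as class labels.

In this paper we prove that the finiteness hypothesis of [6] holds for sigmoid Pi-sigma networks with **every** target vector and **all** penalty parameters, under an explicit general position condition on the inputs alone. Strong convergence follows for all small vanishing nonsummable learning rates, and in particular for the whole range $0<\gamma\le1$. An example shows that finiteness can fail without a condition on the inputs.

The proof sets Ax's transcendence theorem [16] against an algebraic rigidity property of the penalty. Each weight vector solves a penalized form of the critical point equation for a product of powers of linear forms (cf. [17]), and our use of valuations is in the spirit of [18]. The passage from finiteness to convergence uses standard ideas, including the auxiliary momentum sequence used in [8] and a level set argument (cf. [10]).

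Section 2 describes the algorithm and Section 3 states the results. The proofs are in Section 4, and Section 5 concludes.

## 2. Gradient method with smoothing $L_{1/2}$ regularization and momentum

### 2.1. The network and the error function

The network has $p\ge2$ input nodes, $N$ summing nodes and one output node. Its weights are $w=(\omega_1,\dots,\omega_N)$, with $\omega_i\in\mathbb R^p$. The samples are $(\xi^j,o^j)$, $1\le j\le J$, where $\xi^j=(x^j,-1)$ and $x^j\in\mathbb R^{p-1}$. For an activation $g\in C^2(\mathbb R)$ put
$$P_j(w)=\prod_{i=1}^N(\omega_i\cdot\xi^j),\qquad g_j(t)=\tfrac12\,(o^j-g(t))^2 .$$
Given $a>0$, let $f(x)=|x|$ for $|x|\ge a$ and $f(x)=f_0(x)$ for $|x|\le a$, where
$$f_0(x)=-\frac{x^4}{8a^3}+\frac{3x^2}{4a}+\frac{3a}{8}.$$
Set $r=f^{1/2}$. As in [3], the penalty acts on each scalar weight: $R(w)=\sum_{i,k}r(\omega_{ik})$. For $\lambda>0$ the error function is
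$$E=\sum_{j=1}^JE_j,\qquad E_j(w)=g_j(P_j(w))+\frac\lambda JR(w). \tag{1}$$
It is $C^2$ and has compact sublevel sets. We write $\Omega=\{w:\nabla E(w)=0\}$.

### 2.2. The iteration

Each cycle $m=0,1,\dots$ presents every sample once, in an arbitrary order. If sample $j$ is presented at step $n$, where $mJ\le n<(m+1)J$, then
$$w^{n+1}=w^n+\Delta^{n+1},\qquad \Delta^{n+1}=-\eta_m\nabla E_j(w^n)+\mu\Delta^n+\varepsilon^n. \tag{2}$$
Here $\Delta^0=0$, $\mu\in[0,1)$, and $\varepsilon^n$ is any vector with
$$\|\varepsilon^n\|\le\eta_m^2\,\|\nabla E_j(w^{mJ})\|. \tag{3}$$
Taking $\varepsilon^n=0$ gives the usual constant momentum. The method of [6] has $\mu=0$ and an adaptive momentum term $\varepsilon^n$ satisfying (3). We have corrected two evident misprints in [6], namely the constant term of $f_0$ and a repeated factor $-\eta_m$.

## 3. Convergence Results

The dot product is always bilinear, also over $\mathbb C$. For $S\subset\{1,\dots,p\}$, let $\xi_S$ be the restriction of $\xi$ to the coordinates in $S$. Put
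$$\Theta=\{0\}\cup\{\theta\in\mathbb C:\theta^4-6\theta^2-3=0\},$$
so that the zeros of $f_0$ lie in $a\Theta$. We say that the inputs are in *general position* if the following two conditions hold.

**(G1)** If $W\subset\mathbb C^p$ is spanned by one vector of $\Theta^p$ and some coordinate vectors, then each nonzero $v\in W$ satisfies $\xi^j\cdot v=0$ for fewer than $\dim W$ indices $j$.

**(G2)** There are no $S\neq\emptyset$, $v\in(\mathbb C\setminus\{0\})^S$ and nonzero $\zeta\in\operatorname{span}\{\xi^j_S:\xi^j_S\cdot v=0\}$ such that either $\zeta_k^4v_k^2=1$ for all $k\in S$, or $\zeta_k\in\{0,\pm v_k\}$ for all $k\in S$.

By Lemma 5 below, both conditions hold outside the zero set of a nonzero polynomial in $(x^1,\dots,x^J)$ that depends only on $p$ and $J$. We use the following assumptions.

**Assumption (A1)** $\eta_m>0$, $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

**Assumption (A2)** The inputs are in general position.

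**Assumption (A3)** $g(t)=G(e^{bt})$, where $b>0$ and $G$ is a real rational function with no pole in $[0,\infty]$.

The logistic function and $\tanh$ satisfy (A3).

**Theorem 1.** *Let (A2) and (A3) hold. Then $\Omega$ is finite for all $N$, $J$, $\lambda>0$, $a>0$ and all targets $(o^1,\dots,o^J)\in\mathbb R^J$.*

**Theorem 2.** *Let (A2) hold, and fix $N$, $\lambda$, $a$ and any $g\in C^2(\mathbb R)$. For all target vectors outside a Lebesgue null set, $\nabla^2E$ is invertible at every point of $\Omega$.*

**Theorem 3.** *Let (A1) and (A2) hold. Suppose either that (A3) holds and the targets are arbitrary, or that $g\in C^2(\mathbb R)$ and the targets lie outside the null set of Theorem 2. For every $w^0$ and $\mu\in[0,1)$ there is $\bar\eta>0$ such that, if $\sup_m\eta_m\le\bar\eta$, every sequence satisfying (2) and (3) has the following properties.*

*(i) The weights are bounded, and there is $w^*\in\Omega$ with*
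$$\lim_{n\to\infty}\|\nabla E(w^n)\|=0,\qquad \lim_{n\to\infty}w^n=w^*.$$

*(ii) Let $\kappa$ be the smallest modulus of an eigenvalue of $\nabla^2E(w^*)$. If $\limsup_m|\eta_{m+1}^{-1}-\eta_m^{-1}|<\kappa/4$, then*
$$\max_{mJ-1\le n\le(m+1)J}\|w^n-w^*\|=O(\eta_m).$$
*This maximum has exact order $\eta_m$ unless $\nabla E_j(w^*)=0$ for all $j$.*

For example, take $\eta_m=\eta_0(m+1)^{-\gamma}$ with $\eta_0$ small. Part (i) applies for every $\gamma\in(0,1]$. For almost all targets, part (ii) gives the rate $O(m^{-\gamma})$ for every $\gamma\in(0,1)$. Part (i) also covers the rule of [6] for every $\beta>0$.

Assumption (A2) cannot be deleted from Theorem 1.

**Proposition 4.** *Let $N=p=3$, $J=4$, $0<a<1$ and $\lambda>0$, and suppose that $g'$ has no zero. There is a training set for which $\Omega$ contains a curve.*

## 4. Proofs

We first collect some notation and elementary facts. The function $r$ is even, semialgebraic and $C^2$. Moreover $r''(0)>0$, and $r''$ has finitely many zeros. The value $\rho=r'(x)$ satisfies
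$$16x^2\rho^4=1\quad(\text{outer relation})\qquad\text{or}\qquad 4f_0(x)\rho^2=f_0'(x)^2\quad(\text{inner relation}), \tag{4}$$
according as $|x|\ge a$ or $|x|\le a$.

Let $\psi(x)=xr'(x)$. For $x>0$ we have $f''\ge0$, $0<f'\le1$, $f\ge x$ and
$$\psi'=\frac{xf''}{2f^{1/2}}+\frac{f'\,(2f-xf')}{4f^{3/2}}.$$
Therefore
$$\psi(x)>0,\qquad x\psi'(x)>0\qquad(x\ne0). \tag{5}$$

With $c_j=g_j'(P_j)$, the equation $\nabla E=0$ reads
$$\Phi(w,c):=\sum_jc_j\nabla P_j(w)+\lambda\nabla R(w)=0. \tag{6}$$
We shall also use (6) with arbitrary multipliers $c_j$. Put $u_j=c_jP_j$. For each $i$, the vector $\omega=\omega_i$ and the quantities $y_j=c_j\prod_{l\ne i}(\omega_l\cdot\xi^j)$ and $\rho_k=r'(\omega_{ik})$ satisfy
$$\sum_jy_j\xi^j+\lambda\rho=0,\qquad y_j\,(\omega\cdot\xi^j)=u_j. \tag{7}$$
Note that $u$ does not depend on $i$. Taking the dot product with $\omega_i$ gives
$$\lambda\sum_k\psi(\omega_{ik})=-\sum_ju_j,\qquad i=1,\dots,N. \tag{8}$$

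In Lemmas 6-8, and where indicated in the proof of Theorem 1, $|\cdot|$ denotes a non-archimedean absolute value on a field. For a vector it denotes the maximum over the coordinates. We use the following standard construction. If $t_1,\dots,t_e$ is a transcendence basis of $K$ over $F$, then $K$ has such an absolute value that is trivial on $F$ and takes any prescribed positive values at the $t_l$. It is obtained by taking the weighted Gauss norm on $F(t_1,\dots,t_e)$ and extending it to the algebraic extension $K$.

For semianalytic curve selection see [19]. For semialgebraic dimension, choice and stratification see [20].

**Lemma 5.** *The inputs that are not in general position lie in the zero set of a nonzero polynomial depending only on $p$ and $J$.*

**Proof.** Condition (G1) says that any $\dim W$ of the inputs restrict to independent linear forms on $W$. This is the nonvanishing of finitely many determinants. None of them vanishes identically, because the vectors $(x,-1)$ span $\mathbb C^p$.

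Suppose that $S,v,\zeta$ violate (G2). Let $V$ be the span occurring there, and put $s=\#S$ and $e=\dim V$. Then $\zeta\in V\subset v^\perp$, so $1\le e\le s-1$ and $\zeta\cdot v=0$. In the two cases of (G2), the last equation becomes
$$\sum_k\pm\zeta_k^{-1}=0\qquad\text{or}\qquad\sum_k\delta_kv_k^2=0,$$
where the $\delta_k\in\{0,\pm1\}$ are not all zero. Thus the possible pairs of lines $(\mathbb Cv,\mathbb C\zeta)$ form a constructible set of dimension at most $s-2$.

For each pair, $V/\mathbb C\zeta$ is an $(e-1)$-dimensional subspace of the $(s-2)$-dimensional space $v^\perp/\mathbb C\zeta$. So the possible spaces $V$ form a constructible set of dimension at most
$$s-2+(e-1)(s-1-e)=e(s-e)-1.$$
They therefore lie in a proper closed subvariety of the Grassmannian of $e$-planes in $\mathbb C^s$. The rational map sending $e$ inputs to the span of their restrictions to $S$ is dominant. This remains true when $p\in S$, since a generic $e$-plane has a basis whose last coordinates equal $-1$. Taking preimages over the finitely many choices of $S$ and of $e$ inputs proves the lemma. ∎

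**Lemma 6.** *Let (A2) hold, and let $K\supset\mathbb C$ be a field with a non-archimedean absolute value trivial on $\mathbb C$. Suppose that $\omega,\rho\in K^p$ and $y,u\in K^J$ satisfy (7), and that each pair of coordinates $(\omega_k,\rho_k)$ satisfies one of the relations (4).*

*(a) If $|u|\le1$, then $|\omega|\le1$.*

*(b) If $|u|>1$, then $|y|\,|\omega|\le|u|$.*

**Proof.** We may assume that $\omega\neq0$ and that $K$ is algebraically closed. Conditions (G1) and (G2) remain valid over the residue field of $K$, by the Nullstellensatz.

Put $\tau=|\omega|$ and $U=|u|$. Choose $s\in K$ with $|s|=\tau$, taking $s=a$ if $\tau=1$. Let $v\ne0$ be the residue of $\omega/s$, and set
$$S=\{k:v_k\ne0\},\qquad A=\{j:\xi^j\cdot v=0\}.$$
For $j\notin A$ we have $|\omega\cdot\xi^j|=\tau$, and so
$$|y_j|\le U/\tau\qquad(j\notin A). \tag{9}$$

We claim that
$$\tau>1\quad\Longrightarrow\quad \tau^{-1/2}\le|\rho_S|\le U/\tau. \tag{10}$$
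Let $\tau>1$ and $k\in S$. Under the outer relation,
$$|\rho_k|=\tau^{-1/2},\qquad (2s^{1/2}\rho_k)^4(\omega_k/s)^2=1.$$
Under the inner relation, comparison of leading terms shows that $|\rho_k|=\tau$ and that $\sqrt{-2a^3}\,\rho_k/s$ has residue $\pm v_k$. This proves the lower bound in (10).

Put $t=s/\sqrt{-2a^3}$ if some $k\in S$ satisfies the inner relation, and $t=1/(2s^{1/2})$ otherwise. Then $|t|=|\rho_S|$. The residue $\zeta$ of $\rho_S/t$ is nonzero and has one of the two forms in (G2).

Suppose that $|t|>U/\tau$. By (7) and (9), $\rho_S/t$ differs from an element of $\operatorname{span}_K\{\xi^j_S:j\in A\}$ by a vector of absolute value less than $1$. This span is defined by linear equations with complex coefficients, so $\zeta$ satisfies the same equations. That contradicts (G2). Hence (10) holds, and (a) follows.

Now let $U>1$ and put $B=\{k:|\rho_k|>U/\tau\}$. We check that $v_k\in\Theta$ for every $k\in B$.

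- If $\tau>1$, then $B\cap S=\emptyset$ by (10).
- If $\tau<1$, then (4) gives $|\rho_k|\le\tau^{-1/2}<U/\tau$ for $k\in S$. Again $B\cap S=\emptyset$.
- If $\tau=1$ and $k\in B$, then $|\rho_k|>1$. By (4), either $|\omega_k|<1$ or $|f_0(\omega_k)|<1$. Since $s=a$, this gives $v_k\in\Theta$.

Thus $v$ lies in the span of one vector of $\Theta^p$ and the coordinate vectors indexed outside $B$. By (G1), $\#A\le p-\#B$. Choose $\#A$ coordinates outside $B$. The corresponding square submatrix of $(\xi^j)_{j\in A}$ is invertible, again by (G1).

Solving these coordinates of (7) expresses each $y_j$, $j\in A$, as a complex linear combination of the $y_l$ with $l\notin A$ and the $\rho_k$ with $k\notin B$. All of these have absolute value at most $U/\tau$, which proves (b). ∎

An *arc* will mean a real analytic map on an open interval, each of whose weight coordinates stays in one of $(-\infty,-a]$, $[-a,a]$, $[a,\infty)$. Fields generated by functions along an arc are taken inside the field of quotients of complex-valued analytic functions on the interval.

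For an arc $w(t)$, let $K_0$ be the field generated over $\mathbb C$ by all $\omega_{ik}$ and $r(\omega_{ik})$. Each $r(\omega_{ik})$ is nonzero, and its square is a polynomial in $\omega_{ik}$. Hence $K_0$ contains $r'(\omega_{ik})$ and $r''(\omega_{ik})$, and every $\mathbb C$-derivation of $K_0$ obeys the chain rule for $r$ and $r'$.

The next lemma is the rigidity property mentioned in the introduction.

**Lemma 7.** *Let (A2) hold, let $w(t)$ be an arc, and let $I\subset\{1,\dots,J\}$. If*
$$\nabla R(w)\in\operatorname{span}_{K_0}\{\nabla P_j(w):j\in I\},$$
*then $K_0$ is algebraic over $F=\mathbb C(P_j(w):j\in I)$.*

**Proof.** Equation (6) holds with $c_j\in K_0$ and $c_j=0$ for $j\notin I$. If some $\omega_i$ vanishes identically, then $w\equiv0$ by (5) and (8). So assume that all $\omega_i$ are nonzero in $K_0^p$.

Take any non-archimedean absolute value on $K_0$ that is trivial on $F$. We claim that
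$$\prod_i|\omega_i|\le1. \tag{11}$$
If $|u|\le1$, this follows from Lemma 6(a). Otherwise choose $j$ with $|u_j|=|u|>1$; necessarily $j\in I$. Lemma 6(b) and (7) give $|\omega_i\cdot\xi^j|\ge|\omega_i|$ for every $i$. Hence $\prod_i|\omega_i|\le|P_j|\le1$, which proves (11).

By (11), every coefficient of the polynomial $Q(X)=\prod_i(\omega_i\cdot X)$ has absolute value at most $1$, for every such absolute value. So these coefficients are algebraic over $F$. By unique factorization, each $\omega_i$ is proportional to a vector whose coordinates are algebraic over $F$.

Let $D$ be an $F$-derivation of $K_0$. It annihilates the ratios of coordinates of each $\omega_i$, so $D\omega_i=\alpha_i\omega_i$ with $\alpha_i\in K_0$. It also annihilates the coefficients of $Q$, so $\sum_i\alpha_i=0$. Applying $D$ to (8) shows that $\alpha_i\beta_i$ is independent of $i$, where
$$\beta_i=\sum_k\omega_{ik}\psi'(\omega_{ik}).$$
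By (5), each $\beta_i$ is positive outside a discrete set of parameter values. Thus $\sum_i\beta_i^{-1}\ne0$ in $K_0$, which forces all $\alpha_i=0$. Therefore $D=0$.

A finitely generated field extension in characteristic zero with no nonzero derivation is algebraic. ∎

**Lemma 8.** *Let (A2) hold, and let $\Lambda$ be the set of real solutions $(w,c)$ of (6) with $\nabla P_j(w)\ne0$ for all $j$. The subset of $\Lambda$ on which $\Phi$ is not a submersion is semialgebraic of dimension less than $J$.*

**Proof.** All sets in this proof are semialgebraic. We write $r'(\omega)=(r'(\omega_k))_k$.

For fixed $u\in\mathbb R^J$, only finitely many $\omega\in\mathbb R^p$ solve (7) with $\rho=r'(\omega)$ and some $y$. Otherwise there would be an arc of solutions $(\omega(t),y(t))$ with a nonconstant coordinate $\omega_k$. The field generated over $\mathbb C$ by the coordinates of $\omega$, $\rho$ and $y$ would have an absolute value trivial on $\mathbb C$ with $|\omega_k|>1$. This contradicts Lemma 6(a). Hence, on $\Lambda$, each value of $u$ allows only finitely many $w$.

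Consider the part of $\Lambda$ where $\{j:P_j=0\}$ equals a given set $Z\neq\emptyset$. There $u$ ranges in a space of dimension $J-\#Z$. Given $u$ and $w$, the $c_j$ with $j\notin Z$ are determined. The remaining ones lie in a proper affine subspace of $\mathbb R^Z$, by (6) and $\nabla P_j\ne0$. So this part has dimension less than $J$.

Where all $P_j\neq0$, we may use $(w,u)$ as coordinates. The $i$-th block of $\Phi$ is then $T(\omega_i,u)$, where
$$T(\omega,u)=\sum_j\frac{u_j\xi^j}{\omega\cdot\xi^j}+\lambda r'(\omega).$$
Let $\mathcal U$ be the set of $u$ for which $T(\cdot,u)$ has a zero with singular $\partial_\omega T$. If $u\notin\mathcal U$, then $\Phi$ is a submersion at the corresponding points. The map to $u$ has finite fibers on this part of $\Lambda$, so it suffices to show that $\dim\mathcal U<J$.

In the coordinates $(\omega,y)$, with $y_j=u_j/(\omega\cdot\xi^j)$, we have $T=\sum_jy_j\xi^j+\lambda r'(\omega)$. This is a submersion wherever all $r''(\omega_k)\ne0$. The zeros in that region form a $J$-dimensional $C^1$ manifold. By Sard's theorem for its projection to $u\in\mathbb R^J$, they contribute a null set to $\mathcal U$.

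At any other zero, some $\sum_jy_j\xi^j_k$ equals one of the finitely many nonzero numbers $-\lambda r'(x)$ with $r''(x)=0$. So $y$ lies in a finite union of hyperplanes. Since $r'$ is finite-to-one, each $y$ allows finitely many $\omega$. These zeros therefore form a set of dimension less than $J$. Thus $\mathcal U$ is null and semialgebraic, and $\dim\mathcal U<J$. ∎

We quote the following theorem of Ax [16].

**Lemma 9.** *Let $\varphi_1,\dots,\varphi_d$, $d\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(\varphi_1,\dots,\varphi_d,e^{\varphi_1},\dots,e^{\varphi_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

For the last lemma, put $\nu=(1+\mu)/2$ and
$$z_m=w^{mJ}+\frac{\mu}{1-\mu}\Delta^{mJ},\qquad h_m=\frac{\eta_m}{1-\mu},\qquad \delta_m=\sum_{l=0}^m\nu^{m-l}\eta_l .$$
Then $\eta_m\le\delta_m\le(1-\nu)^{-1}\sup_l\eta_l$, and (A1) implies $\delta_m\to0$.

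**Lemma 10.** *For each compact set $\mathcal K$ there are $C,\bar\eta>0$ with the following property. If $\sup_l\eta_l\le\bar\eta$ and $z_0,\dots,z_m\in\mathcal K$, then*
$$\|w^n-z_m\|\le C\delta_m\qquad(mJ\le n\le(m+1)J), \tag{12}$$
$$z_{m+1}=z_m-h_m(\nabla E(z_m)+e_m),\qquad\|e_m\|\le C\delta_m, \tag{13}$$
$$E(z_{m+1})\le E(z_m)-\tfrac12h_m\|\nabla E(z_m)\|^2+Ch_m\delta_m^2. \tag{14}$$

**Proof.** Let $\mathcal B$ be a closed ball containing the $1$-neighborhood of $\mathcal K$, and take $\bar\eta\le1$. All $\nabla E_j$ are bounded and Lipschitz on $\mathcal B$.

Suppose that the weights before step $n$ lie in $\mathcal B$, where $mJ\le n\le(m+1)J$. Unrolling (2) and using (3) gives $\|\Delta^l\|\le C\delta_m$ for $mJ\le l\le n$. This yields (12) for $w^n$. For small $\bar\eta$ it follows that $w^n\in\mathcal B$. Induction over the steps and cycles, starting from $w^0=z_0$, proves (12).

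In one step, $w^n+\frac\mu{1-\mu}\Delta^n$ changes by $(-\eta_m\nabla E_j(w^n)+\varepsilon^n)/(1-\mu)$. Summing over a cycle and using (3) and (12) gives (13).

Finally, let $L$ be a Lipschitz constant of $\nabla E$ on $\mathcal B$. For small $\bar\eta$ we have $z_{m+1}\in\mathcal B$ and $Lh_m\le1$. Taylor's inequality then gives
$$E(z_{m+1})-E(z_m)\le\tfrac12h_m\big(\|e_m\|^2-\|\nabla E(z_m)\|^2\big),$$
which is (14) after enlarging $C$. ∎

We now prove the results of Section 3.

**Proof of Theorem 1.** By (A3), $g_j'(t)=G_j(e^{bt})$, where
$$G_j(q)=b\,q\,G'(q)\,(G(q)-o^j).$$
This rational function vanishes at $q=0$ and at $q=\infty$. In particular $t\,g_j'(t)$ is bounded on $\mathbb R$. Since $\psi\ge0$ and $\psi(x)\to\infty$ as $x\to\pm\infty$, equation (8) shows that $\Omega$ is compact.

Suppose that $\Omega$ is infinite. Then it meets some product of the intervals $(-\infty,-a]$, $[-a,a]$, $[a,\infty)$ in an infinite set. This set is compact and semianalytic, because the restriction of $r$ to each interval extends analytically to a neighborhood of that interval. By curve selection, $\Omega$ contains a nonconstant arc $w(t)$.

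Along this arc put $q_j=e^{bP_j}$ and $K=K_0(q_1,\dots,q_J)$. Equation (6) holds in $K$ with $c_j=G_j(q_j)$. Let $d$ be the dimension of the $\mathbb Q$-span of $P_1,\dots,P_J$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}K\ge d+1. \tag{15}$$
For $d\ge1$ this follows from Lemma 9. For $d=0$ it holds because $w$ is nonconstant. We shall show that the transcendence degree is at most $d$.

Renumber the samples so that $q_1,\dots,q_e$ is a transcendence basis of $K$ over $K_0$, where $e\ge0$. Choose a non-archimedean absolute value on $K$, trivial on $K_0$, for which $\log|q_1|,\dots,\log|q_e|$ are linearly independent over $\mathbb Q$. Put
$$I=\{j:|q_j|=1\}.$$
Since $G_j$ vanishes at $0$ and $\infty$, we have $|c_j|<1$ for $j\notin I$.

We claim that $\nabla R\in\operatorname{span}_{K_0}\{\nabla P_j:j\in I\}$. Otherwise there is $v\in K_0^{Np}$ with $v\cdot\nabla R=1$ and $v\cdot\nabla P_j=0$ for $j\in I$. Then (6) gives
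$$\lambda=-\sum_{j\notin I}c_j\,(v\cdot\nabla P_j).$$
The left side has absolute value $1$. The right side has absolute value less than $1$, since $v\cdot\nabla P_j\in K_0$. This proves the claim.

Let $d_I$ be the dimension of the $\mathbb Q$-span of $\{P_j:j\in I\}$ modulo constants. Lemma 7 now gives
$$\operatorname{trdeg}_{\mathbb C}K_0\le d_I. \tag{16}$$

Suppose that
$$\sum_{l\le e}n_lP_l=\sum_{j\in I}n_j'P_j+\text{const}$$
with integer coefficients. Multiplying by $b$, exponentiating and taking absolute values gives $\sum_{l\le e}n_l\log|q_l|=0$. Hence all $n_l=0$. It follows that $d_I+e\le d$. By (16),
$$\operatorname{trdeg}_{\mathbb C}K=\operatorname{trdeg}_{\mathbb C}K_0+e\le d,$$
which contradicts (15). ∎

**Proof of Theorem 2.** We use induction on the number of samples, keeping the total penalty $\lambda R$ fixed. Assumption (A2) passes to subsets of the samples. With no samples, the only stationary point is $0$, and its Hessian is $\lambda r''(0)$ times the identity.

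For a stationary point $w$, let $Z=\{j:\nabla(g\circ P_j)(w)=0\}$. For each $Z$, the targets admitting a degenerate stationary point with this index set form a $\sigma$-compact set. We show that it is null.

Suppose first that $Z\neq\emptyset$. Then $w$ is stationary for the error function $\tilde E$ obtained by deleting the samples in $Z$. By induction, for almost all $(o^j)_{j\notin Z}$ the stationary points of $\tilde E$ are nondegenerate, and hence countable. At each relevant one,
$$\nabla^2E=\nabla^2\tilde E+\sum_{j\in Z}\big(g(P_j)-o^j\big)\nabla^2(g\circ P_j).$$
The determinant is a polynomial in $(o^j)_{j\in Z}$ that is nonzero at $o^j=g(P_j)$. Its zero set is null, and Fubini's theorem settles this case.

Suppose now that $Z=\emptyset$. On the open set where all $g'(P_j)\ne0$, the formulas $c_j=(g(P_j)-o^j)g'(P_j)$ define a $C^1$ diffeomorphism $(w,o)\mapsto(w,c)$. It carries the stationary points in question into $\Lambda$, and $\nabla E=\Phi(w,c)$.

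The exceptional subset in Lemma 8 is a finite union of manifolds of dimension less than $J$. It therefore corresponds to a null set of targets. The remaining pairs $(w,o)$ form a $J$-dimensional $C^1$ manifold. On it, $\nabla^2E$ is singular exactly at the critical points of the projection to $o\in\mathbb R^J$. Sard's theorem completes the proof. ∎

**Proof of Theorem 3.** By Theorem 1 or Theorem 2, every bounded set contains finitely many points of $\Omega$. So every bounded interval contains finitely many critical values of $E$.

*Boundedness.* Choose $E(w^0)<\ell_1<\ell_2$ with no critical value in $[\ell_1,\ell_2]$. Apply Lemma 10 to $\mathcal K=\{E\le\ell_2\}$.

Let $[\ell,\ell']$, with $\ell<\ell'\le\ell_2$, be any interval free of critical values. Then $\|\nabla E\|$ has a positive lower bound on $\{\ell\le E\le\ell'\}$. When $\delta_m$ is small enough, (14) shows that $E$ does not increase from this band, and that it increases by at most $\ell'-\ell$ from below the band. Hence
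$$E(z_m)\le\ell'\quad\Longrightarrow\quad E(z_{m+1})\le\ell'. \tag{17}$$
Decrease $\bar\eta$ so that (17) applies to $[\ell_1,\ell_2]$ for all $m$. By induction all $z_m$ lie in $\mathcal K$, and (12) bounds the weights.

*Convergence.* If $\liminf E(z_m)<\limsup E(z_m)$, choose $[\ell,\ell']$ strictly between these numbers and free of critical values. Since $\delta_m\to0$, (17) holds for all large $m$, which is a contradiction. So $E(z_m)$ converges.

Suppose that an accumulation point $\bar z$ of $(z_m)$ is not stationary. Choose a ball of radius $2\sigma$ about $\bar z$ on which $\|\nabla E\|$ has a positive lower bound. By (13) and (14), there is $c>0$ such that, for large $m$ with $z_m$ in this ball,
$$E(z_m)-E(z_{m+1})\ge ch_m,\qquad\|z_{m+1}-z_m\|\le Ch_m .$$
Since $\sum h_m=\infty$, the sequence must leave the ball after each late visit to the concentric ball of radius $\sigma$. Each such passage lowers $E$ by at least $c\sigma/C$. This contradicts the convergence of $E(z_m)$.

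All accumulation points thus lie in the finite set $\Omega\cap\mathcal K$. Since $z_{m+1}-z_m\to0$, there is only one, say $w^*$. By (12), $w^n\to w^*$, which proves (i).

*Rate.* The hypothesis of (ii) gives $\kappa>0$ and $\eta_{m+1}/\eta_m\to1$. Consequently $\delta_m=O(\eta_m)$ and, for large $m$,
$$|h_{m+1}-h_m|\le\tfrac\kappa4h_m^2. \tag{18}$$
Let $s_m$ and $t_m$ be the norms of the components of $z_m-w^*$ in the positive and negative eigenspaces of $\nabla^2E(w^*)$. Linearizing (13) gives, for large $m$,
$$s_{m+1}\le(1-\kappa h_m)s_m+d_m,\qquad t_{m+1}\ge(1+\kappa h_m)t_m-d_m,$$
where $d_m=\frac\kappa8h_m(s_m+t_m)+Ch_m^2$.

Put $M=4C/\kappa$ and $D_m=t_m-s_m-Mh_m$. Using (18), we obtain
$$D_{m+1}-D_m\ge\tfrac{3\kappa}4h_m\,(s_m+t_m-Mh_m).$$
If $D_m>0$ at some large index, then the sequence is nondecreasing from there on. This contradicts $D_m\to0$. So $t_m\le s_m+Mh_m$ eventually, and hence
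$$s_{m+1}\le\left(1-\tfrac{3\kappa}4h_m\right)s_m+\tfrac{3C}2h_m^2 .$$
By (18) and induction, $s_m\le M'h_m$ for a sufficiently large $M'\ge3C/\kappa$. Thus $\|z_m-w^*\|=O(\eta_m)$, and (12) gives the upper bound in (ii).

Finally, suppose that $\nabla E_j(w^*)\ne0$, and let sample $j$ be presented at step $n$ of a late cycle $m$. By (2) and (3), $\|\Delta^{n+1}\|+\|\Delta^n\|\ge c'\eta_m$ for a fixed $c'>0$. So one of $w^{n-1},w^n,w^{n+1}$ is at distance at least $c'\eta_m/4$ from $w^*$. ∎

**Proof of Proposition 4.** Take
$$x^1=(\tfrac14,\tfrac14),\quad x^2=(-\tfrac14,\tfrac14),\quad x^3=(\tfrac14,-\tfrac14),\quad x^4=(0,0),$$
and let $\omega(t)=((1+t)^2,(1-t)^2,1)$. For small $t$ all its coordinates exceed $a$. The four numbers $\omega(t)\cdot\xi^j$ are
$$-\tfrac12(1-t^2),\qquad-(1+t),\qquad-(1-t),\qquad-1.$$
With $u=\lambda(1,-1,-1,-\tfrac12)$, direct substitution gives
$$\sum_j\frac{u_j\xi^j}{\omega(t)\cdot\xi^j}=-\frac\lambda2\left(\frac1{1+t},\frac1{1-t},1\right)=-\lambda r'(\omega(t)).$$
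Hence $w=(\omega(t_1),\omega(t_2),\omega(t_3))$ solves (6) with $c_j=u_j/P_j$.

The numbers $P_j$ depend only on $\prod_i(1+t_i)$ and $\prod_i(1-t_i)$. These two functions have independent gradients at any small triple with $t_1\ne t_2$. So all $P_j$ are constant along a curve through such a triple. For the targets
$$o^j=g(P_j)-\frac{u_j}{P_j\,g'(P_j)},$$
every point of the corresponding curve of weights is stationary. ∎

## 5. Conclusions

For sigmoid Pi-sigma networks with the smoothing $L_{1/2}$ penalty, general position of the inputs makes the stationary set finite, whatever the targets and the penalty parameters. The strong convergence asserted conditionally in [6] therefore holds without a hypothesis on the stationary set. It holds for arbitrarily slow decay of the learning rate, for every order of the samples, and for constant as well as adaptive momentum.

As in [6], the learning rates must be small, and the limit is only shown to be stationary. We do not claim that the error decreases monotonically for these more general schedules. Structured inputs, such as Boolean ones, need not be in general position, and Proposition 4 shows that finiteness can fail for special inputs.
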